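# Minimax Rates of Sliding-Window Random Walk Estimators for Hamiltonian Graphlet Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many random walk methods estimate a graphlet count by averaging a function of the last few visited nodes and their neighbor lists. We study the best worst-case accuracy of such window estimators. Fix a $k$-node graphlet with a Hamilton cycle. Consider graphs with $m$ edges, at least $t$ copies of the graphlet and relaxation time at most $T$, and put $\Lambda=m/t^{2/k}$. Assume that $\Lambda$ and $T$ exceed a constant and that $T\le t^{2/k}$.

If queries also return the degrees of neighbors and $k\ge4$, the minimax relative asymptotic variance of consistent window estimators is $\Theta(\Lambda^{k-2}+T\Lambda)$ for every fixed window length of at least $k-1$. Without these degrees, and with windows of $k-1$ nodes, it is $\Theta(\Lambda^k+T\Lambda)$, provided that the graphlet has independence number $\alpha<k/2$ and $t\ge m^\alpha$. For triangles with two-node windows and $t\ge m$, neighbor degrees lower the first term from $\Lambda^3$ to $\Lambda^{3/2}$. All rates are tight up to constant factors and are attained by explicit estimators.

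**Key Words and Phrases:** Graphlet count, random walk, access model, asymptotic variance, lower bound

## 1 INTRODUCTION

An online social network can often be read only through an API that returns the neighbor list of one node at a time. Chen and Lui [5] showed how to count graphlets in this setting with a simple random walk. The lists of $k-1$ consecutive nodes determine every $k$-node subgraph formed by these nodes and one more neighbor. That neighbor is *visible* and need not be queried. They gave two estimators, BASIC and IMPRG, for this *general access model*. They gave a third, IMPRS, for a *special access model* in which the API also reports the degree of each neighbor.

It has not been clear how far this approach can go. The sample bound in [5] is the mixing time multiplied by the largest relative value of a single sample. No lower bound is given there, and the analysis of IMPRS is left for future work. One might hope to gain from other weights, from negative weights, or from longer windows. It is also unclear how much the extra degrees are worth.

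Our goal is to compare these estimators with *every* estimator that averages a function of a window. We measure the worst relative asymptotic variance over graphs with $m$ edges, at least $t$ copies and relaxation time at most $T$. The answer depends on $\Lambda=m/t^{2/k}$.

**Summary of contributions.** The following statements assume that $\Lambda$ and $T$ exceed a constant and that $T\le t^{2/k}$.

- *Optimal estimator for special access:* For every Hamiltonian graphlet with $k\ge4$, a new estimator with windows of $k-1$ nodes has relative variance $O(\Lambda^{k-2}+T\Lambda)$. No consistent estimator with windows of any fixed length does better.
- *Value of neighbor degrees:* Under general access with windows of $k-1$ nodes, the optimum is $\Theta(\Lambda^k+T\Lambda)$ for Hamiltonian graphlets with independence number $\alpha<k/2$, when $t\ge m^\alpha$. For $k\ge4$, the degrees therefore divide the first term by $\Lambda^2$.
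- *Status of the known estimators:* For cliques with $t\ge m$, BASIC and IMPRG are optimal for their model and window length, and IMPRS is optimal when $k\ge4$. For triangles, our estimator improves the term $\Lambda^3$ of IMPRS to $\Lambda^{3/2}$, which is optimal for two-node windows.
- *Arbitrary post-processing:* The lower bounds for special access and for triangles also bound the number of steps of any procedure that reads the whole sequence of unlabeled windows.

Twelve graphlets on 3, 4 or 5 nodes are Hamiltonian. They include the eight rare graphlets whose accuracy is tabulated in [5]. All twelve except the 4-cycle and the chordal 4-cycle have $\alpha<k/2$. As $k$ grows, almost all graphlets satisfy both conditions.

**Paper organization.** Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 present and analyze the estimators. Section 6 gives the lower bounds and the main theorem, and Section 7 concludes. The proofs are in the Appendix.

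## 2 RELATED WORK

### 2.1 Sampling Methods

Window averages are used in [4, 5, 9]. The sample bounds there are proportional to the mixing time. Bera and Seshadhri [2] count triangles by a walk followed by further queries. Their bound contains the product of the mixing time and the largest triangle load of an edge.

Algorithms that choose their queries freely can be faster. Given uniform edge samples, Assadi, Kapralov and Khanna [1] count $k$-cliques with $\tilde O(\Lambda^{k/2})$ queries. Given also full neighbor lists, Tětek and Thorup [14] count triangles with $\tilde O(\Lambda)$ queries.

Assigning a triangle to its two nodes of lowest degree goes back to the degree ordering of Chiba and Nishizeki [6] and is used in [2]. Our estimator extends this rule to Hamilton cycles of any length. Our variance analysis uses the Dirichlet form approach of Kipnis and Varadhan [10].

### 2.2 Lower Bounds

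The closest lower bound we know is $\Omega(\Lambda)$ for triangles with full neighbor lists [14], which holds for unrestricted algorithms. Chierichetti and Haddadan [7] prove crawling lower bounds proportional to the mixing time. Our term $T\Lambda$ combines that effect with the familiar device of hiding a small dense subgraph. Klusowski and Wu [11] obtain minimax rates in terms of the maximum degree when nodes are sampled independently. We know of no earlier minimax rate for window estimators.

Our hard graphs are built from the parity gadget of Cai, Fürer and Immerman [3]. The Weisfeiler–Leman dimension of induced subgraph counts, which this gadget is used to bound, is studied by Curticapean and Neuen [8]. Tönshoff et al. [15] use the gadget to study which graphs unlabeled walk windows can distinguish. Our question is how many steps this takes. To answer it, we dilute the gadget with long paths and glue many copies along half of its nodes.

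## 3 PRELIMINARIES

### 3.1 Notations and Definitions

The input $G=(V,E)$ is a connected simple graph with $m$ edges, and $d_v$ is the degree of $v$. We fix a connected graph $H$ on $k\ge3$ nodes, with independence number $\alpha$. A *copy* is a node set that induces $H$, and $C=C(G)$ is the number of copies. Implied constants depend only on $k$ and on the window length $\ell$.

**Random walk:** Let $P$ be the transition matrix of the simple random walk and $\pi(v)=d_v/2m$ its stationary distribution. The *relaxation time* is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. It is at most a constant times the mixing time [12].

**Graph class:** For $t\ge1$, let $\mathcal G=\mathcal G(m,t,T)$ consist of the graphs with $m$ edges, at least $t$ copies and relaxation time at most $T$. Put $\Lambda=m/t^{2/k}$.

### 3.2 Window Estimators

A *window* is a walk $X=(v_1,\dots,v_\ell)$ with $\ell\ge2$. Its stationary probability is
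$$\pi(X)=\frac1{2m\,D(X)},\qquad D(X)=\prod_{i=2}^{\ell-1}d_{v_i}.$$
The *bit vector* of a node records to which of $v_1,\dots,v_\ell$ it is adjacent.

**Access models:** The *general view* of $X$ lists the equalities and adjacencies among the $v_i$, and the number of nodes with each nonzero bit vector. The *special view* also gives the degrees of the nodes with each such vector. A view is thus everything returned by querying the window, apart from node names. Either view determines $\pi(X)$.

A *window estimator* is
$$\hat C=\frac1n\sum_{i=1}^nF(X_i),$$
where $X_1,X_2,\dots$ are the successive windows of the walk and $F$ is any real function of the view. The function may depend on $|V|$, $m$, $t$ and $T$. It is *consistent* if $\mathbb E_\pi F=C(G)$ for all $G\in\mathcal G$. Its asymptotic variance is $\sigma^2(F,G)=\lim_n n\operatorname{Var}\hat C$.

**Problem definition:** We wish to determine
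$$\mathcal V_\ell=\inf_{F\text{ consistent}}\ \sup_{G\in\mathcal G}\ \frac{\sigma^2(F,G)}{C(G)^2},$$
written $\mathcal V_\ell^{\rm gen}$ or $\mathcal V_\ell^{\rm sp}$ according to the view. Clearly $\mathcal V_\ell^{\rm sp}\le\mathcal V_\ell^{\rm gen}$.

*Remark.* Letting $F$ read node names from $\{1,\dots,|V|\}$ does not change $\mathcal V_\ell$. Averaging $F$ over all renamings preserves consistency, and it cannot increase the supremum because $\sigma$ is a seminorm in $F$.

## 4 ALGORITHMIC FRAMEWORK

In this section and the next, $H$ is Hamiltonian.

### 4.1 Basic Idea

Each copy has one unit of weight, which we divide among the windows that see it. The variance is large when much weight falls on an unlikely window. Deleting any one node from a Hamilton cycle leaves a window of $k-1$ nodes. Under general access we treat these $k$ choices equally. Under special access we choose the deleted node by a degree rule.

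### 4.2 Mathematical Description

An *allocation estimator* has $\ell\in\{k-1,k\}$ and
$$F(X)=\sum_g \frac{a(g,X)}{\pi(X)},$$
where $g$ runs over the copies. The weights $a(g,X)$ are nonnegative and sum to 1 for each $g$. They vanish unless $X$ consists of distinct nodes of $g$, and they are unchanged when $X$ is reversed. Every allocation estimator is consistent. BASIC, IMPRG and IMPRS have this form.

Let $h$ be the number of orderings of the nodes of $H$ that trace a Hamilton cycle, so $h\ge2k$. For $X=(v_1,\dots,v_{k-1})$, let $W(X)$ be the set of nodes $w$ such that $(v_1,\dots,v_{k-1},w)$ traces a Hamilton cycle of a copy.

**General access:** Put
$$F_{\rm cyc}(X)=\frac{|W(X)|}{h\,\pi(X)}.$$
For cliques this is BASIC.

**Special access:** On a cycle, give a node $w$ with cycle neighbors $u,u'$ the *score* $d_ud_w^2d_{u'}$. Let $r(X,w)=1/j$ if $w$ is one of exactly $j$ nodes of maximum score on the cycle $(X,w)$, and let $r(X,w)=0$ otherwise. Put
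$$F_{\max}(X)=\frac{k}{h\,\pi(X)}\sum_{w\in W(X)}r(X,w).$$

**General access with $k$ nodes:** Let $F_{\rm walk}$ give weight $k/h$ to each directed Hamilton cycle of each copy. This weight is shared equally among the rotations $(v_1,\dots,v_k)$ that maximize $d_{v_1}d_{v_k}$.

Each copy has $h/k$ directed Hamilton cycles, so all three are allocation estimators.

*Example.* For a triangle, $F_{\max}$ leaves the node of highest degree unqueried. For a 4-cycle, it leaves unqueried the node whose degree is largest relative to that of the opposite node.

## 5 ANALYTICAL BOUND

We first separate the effect of slow mixing from the second moment of one sample.

**LEMMA 5.1.** *For an allocation estimator, a graph in $\mathcal G$, a stationary start and every $n$,*
$$n\operatorname{Var}\hat C\le16k^2\,\mathbb E_\pi F^2+128\,T\Lambda\,C^2 .$$

**LEMMA 5.2.** *Every graph in $\mathcal G$ satisfies $\mathbb E_\pi F^2\le(2\Lambda)^\gamma C^2$, with $\gamma$ as in Table 1.*

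Table 1. Exponents of the Estimators

| Estimator | Graphlet | Access | $\ell$ | $\gamma$ |
|---|---|---|---|---|
| $F_{\rm cyc}$ | Hamiltonian | general | $k-1$ | $k$ |
| BASIC, IMPRG | clique | general | $k-1$ | $k$ |
| $F_{\rm walk}$ | Hamiltonian | general | $k$ | $k-1$ |
| $F_{\max}$ | Hamiltonian, $k\ge4$ | special | $k-1$ | $k-2$ |
| IMPRS | clique, $k\ge4$ | special | $k-1$ | $k-2$ |
| $F_{\max}$ | triangle | special | $2$ | $3/2$ |

The lemmas are proved in Appendices A.1 and A.2. Together they give the following bound.

**THEOREM 5.3.** *On $\mathcal G$, from a stationary start, each estimator in Table 1 has relative mean square error $O((\Lambda^\gamma+T\Lambda)/n)$.*

*Remark.* The relaxation time multiplies only the first power of $\Lambda$. In [5, Lemma 5.1], the mixing time multiplies $\max F/C$, which is at least $\mathbb E_\pi F^2/C^2$.

## 6 LOWER BOUNDS

For the lower bounds we only need $H$ to have minimum degree at least two. Throughout this section $\ell\ge k-1$ is fixed and
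$$\Lambda\ge A,\qquad A\le T\le t^{2/k},\tag{1}$$
where $A=A(k,\ell)$ is a sufficiently large constant.

### 6.1 Construction of the Hard Graphs

We build two graphs with different counts whose views differ only on rare windows.

**Gadget:** The graph $\Gamma$ has a node $(i,x)$ for each *role* $i\in[k]$ and each $x\in\mathbb F_2^{[k]\setminus\{i\}}$. Nodes $(i,x)$ and $(j,y)$ are adjacent when $i\ne j$ and $x_j=y_i$. Write $|x|$ for the sum of the coordinates modulo 2. Given a *twist* $\omega\in\mathbb F_2^k$, the node $(i,x)$ is *shared* if $|x|=\omega_i$ and *private* otherwise.

**Core:** Fix integers $s\ge1$ and $R\ge0$. Replace each shared node by $s$ nodes, with *index* in $[s]$. Replace each private node by $Rs$ nodes, with index in $[s]$ and *layer* in $[R]$. Two core nodes are adjacent when their originals are, except that private nodes in different layers are never adjacent.

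The *tag* of a core node consists of its role, its kind (shared or private), its index and its layer, if any. With $c=(k-1)2^{k-3}$, a shared node has $cs$ shared and $cRs$ private neighbors. A private node has $2cs$ core neighbors.

**Remaining nodes:** A *spoke* is a path with $L=\ell+k$ edges and new inner nodes. Add nodes $z,z_1,\dots,z_k$ and proceed as follows.

1. Join each core node of role $i$ to $z_i$ by a number of spokes that depends only on its tag. The inner nodes of these spokes also have role $i$. No other node outside the core has a role.
2. Join $z_i$ to $z$ by as many spokes as join $z_i$ to the core.
3. Add a *ballast*, obtained from $H$ by replacing each node with $s_0=\lceil t^{1/k}\rceil$ nonadjacent twins. Join each ballast node to $z$ by as many spokes as it has ballast neighbors.
4. Attach leaves to $z$ until there are $m$ edges.

Let $G_0$ be the graph with twist $0$, and let $G_j$ be the graph whose twist is the $j$th unit vector. Table 2 lists four choices of parameters. Here $\delta=\delta(k,\ell)$ is a small constant, chosen before $A$.

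Table 2. Parameters of the Hard Graphs

| Instance | Assumption | $s$ | $R$ | Spokes at the core |
|---|---|---|---|---|
| I | none | $s_0$ | $0$ | $\lfloor\delta m/s\rfloor$ per node |
| II | none | $s_0$ | $0$ | $b=\lceil s^2/(\delta T)\rceil$ per shared node of $\Gamma$, spread as evenly as possible over the indices |
| III | $\alpha<k/2$, $t\ge m^\alpha$ | $\lfloor(t/m^\alpha)^{1/(k-2\alpha)}\rfloor$ | $\lfloor\delta m/s^2\rfloor$ | one per core neighbor |
| IV | $k=3$, $t\ge\sqrt m$ | $\lfloor(t/\sqrt m)^{1/2}\rfloor$ | $\lfloor\delta\sqrt m/s\rfloor$ | enough to give every core node degree $2cs(R+1)$ |

*Example.* For $k=3$, $s=1$ and $R=0$, the core of $G_0$ is two triangles and the core of $G_1$ is a hexagon.

**LEMMA 6.1.** *In each instance, $G_0$ and $G_1$ lie in $\mathcal G$ and have the same number of nodes. Each has at least $m/2$ leaves and $O(t)$ copies. Moreover,*
$$|C(G_0)-C(G_1)|\ge|R-1|\,s^k.$$

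### 6.2 Lower Bound for the Special Access Model

In Instance I, a window must cross $k-2$ core edges to reveal the twist. Each crossing has probability $O(1/\Lambda)$. In Instance II, the walk rarely enters the core at all.

**THEOREM 6.2.** *Under (1), $\mathcal V_\ell^{\rm sp}=\Omega(\Lambda^{k-2}+T\Lambda)$. If $H$ is the triangle and $t\ge\sqrt m$, then also $\mathcal V_2^{\rm sp}=\Omega(\Lambda^{3/2})$.*

### 6.3 Lower Bound for the General Access Model

In Instance III, shared nodes have much higher degree than private nodes. The general view omits the degree of the visible node, and the twist is hidden in this missing information. Only windows made entirely of shared nodes affect the distribution of views.

**THEOREM 6.3.** *Under (1), if $\alpha<k/2$ and $t\ge m^\alpha$, then $\mathcal V_{k-1}^{\rm gen}=\Omega(\Lambda^k)$.*

### 6.4 Arbitrary Post-Processing

Several of these bounds need neither averaging nor consistency.

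**THEOREM 6.4.** *Assume (1). There is a constant $\epsilon>0$ with the following property. Suppose a procedure receives $|V|$, $m$ and the views of the first $n$ windows. Suppose its output lies in $(1\pm\epsilon)C$ with probability at least $2/3$, for every $G\in\mathcal G$ and every start node with $\pi(v)\ge1/4$. Then $n=\Omega(\Lambda^{k-2}+T\Lambda)$, even with special views. For triangles with $\ell=2$, we also have $n=\Omega(\Lambda^{3/2})$ with special views if $t\ge\sqrt m$, and $n=\Omega(\Lambda^3)$ with general views if $t\ge m$.*

Lemma 6.1 is proved in Appendix A.3, and the three theorems in Appendices A.4 and A.5.

### 6.5 Minimax Rates

Theorems 5.3, 6.2 and 6.3 together give the main result. For longer windows, we apply an estimator of Table 1 to a prefix.

**THEOREM 6.5.** *Let $H$ be Hamiltonian and assume (1).*

*(a) If $k\ge4$, then $\mathcal V_\ell^{\rm sp}=\Theta(\Lambda^{k-2}+T\Lambda)$ for every fixed $\ell\ge k-1$.*

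*(b) If $k=3$ and $t\ge\sqrt m$, then $\mathcal V_2^{\rm sp}=\Theta(\Lambda^{3/2}+T\Lambda)$.*

*(c) If $\alpha<k/2$ and $t\ge m^\alpha$, then $\mathcal V_{k-1}^{\rm gen}=\Theta(\Lambda^k+T\Lambda)$.*

*Remark.* Under the conditions of (c), with $k\ge4$, there are three ways to treat the last node of a copy. Seeing it without its degree gives exponent $k$ at best. Walking onto it achieves exponent $k-1$. Seeing it with its degree gives exponent $k-2$.

*Remark.* The lower bounds are limits of window estimators. For $k$-cliques with $k\ge5$ and bounded $T$, the adaptive algorithm of [1] needs only $\tilde O(\Lambda^{k/2})$ queries when its edge samples are drawn by a lazy walk. By Theorem 6.4, no processing of unlabeled windows of fixed length reaches this exponent.

## 7 CONCLUSION

We have found the minimax variance of window estimators for Hamiltonian graphlets in the ranges of Theorem 6.5. In these ranges, the clique estimators of Chen and Lui can be improved only by constant factors in the worst case, given their access model and window length. The exception is the triangle under special access.

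Three cases remain open. For general access with $\ell\ge k$, we only place the exponent between $k-2$ and $k-1$. For triangles under special access with $\ell\ge3$, we only place it between $1$ and $3/2$. We do not determine the rates of non-Hamiltonian graphlets.

## APPENDIX

## A PROOFS OF THEOREMS AND LEMMAS

### A.1 Proof of Lemma 5.1

Inner products and norms are taken in $L^2(\pi)$. Put $f(v)=\mathbb E[F\mid v_1=v]-C$. By reversal symmetry, $f(v)$ also equals $\mathbb E[F\mid v_\ell=v]-C$. Let $\varphi$ be the mean-zero solution of $(I-P)\varphi=f$, and put
$$Q=\langle f,\varphi\rangle=\tfrac12\,\mathbb E(\varphi(v_1)-\varphi(v_2))^2 .$$
The bound on the relaxation time gives $\|\varphi\|^2\le TQ$.

Each covariance at lag at most $\ell-2$ is at most $\mathbb EF^2$. For $r\ge0$, the covariance at lag $\ell-1+r$ equals $\langle f,P^rf\rangle$. For $\lambda\in[-1,1)$ and $N\le n$,
$$\sum_{r=0}^{N-1}(N-r)\lambda^r=\sum_{u=1}^N\frac{1-\lambda^u}{1-\lambda}\le\frac{2n}{1-\lambda}.$$
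Expanding $f$ in eigenvectors of $P$ therefore gives
$$n\operatorname{Var}\hat C\le(2\ell-3)\,\mathbb EF^2+4Q.\tag{2}$$

Next take a node set $S$. If a copy gives weight to a window inside $S$, then at most one of its nodes lies outside $S$. So every edge of its Hamilton cycle touches $S$. At most $2m\pi(S)$ edges touch $S$. A graph with $e$ edges and adjacency matrix $\mathbf A$ has at most $\operatorname{tr}\mathbf A^k\le(\operatorname{tr}\mathbf A^2)^{k/2}=(2e)^{k/2}$ cycles of length $k$. Hence
$$\mathbb E[F;\,X\subseteq S]\le\min\{C,(4m\pi(S))^{k/2}\}\le C\min\{1,4\Lambda\pi(S)\}.$$

Apply this to $S=\{|\varphi|>y\}$, for which $\pi(S)\le TQ/y^2$, and integrate over $y$:
$$\mathbb E\Big[F\min_i|\varphi(v_i)|\Big]\le C\int_0^\infty\min\{1,4\Lambda TQ/y^2\}\,dy=4C\sqrt{\Lambda TQ}.$$
We also have $|\varphi(v_1)|\le\min_i|\varphi(v_i)|+\sum_{i<\ell}|\varphi(v_i)-\varphi(v_{i+1})|$. By Cauchy–Schwarz,
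$$Q=\mathbb E[F\varphi(v_1)]\le4C\sqrt{\Lambda TQ}+(\ell-1)\sqrt{2Q\,\mathbb EF^2}.$$
Thus $Q\le32\Lambda TC^2+4(\ell-1)^2\,\mathbb EF^2$. Substituting in (2) proves the lemma. □

### A.2 Proof of Lemma 5.2

Write $d_i=d_{v_i}$ and $D=D(X)$. We use $m\le\Lambda C^{2/k}$ and $\sum_vd_v=2m$ throughout.

**The estimator $F_{\rm cyc}$.** The set $W(X)$ consists of common neighbors of $v_1$ and $v_{k-1}$. Summing freely over the inner nodes gives
$$\mathbb EF_{\rm cyc}^2\le2m\sum_XD\,|W(X)|^2\le(2m)^{k-2}\operatorname{tr}\mathbf A^4\le(2m)^k\le(2\Lambda)^kC^2,$$
where $\mathbf A$ is the adjacency matrix of $G$. For cliques this covers BASIC. IMPRG is the conditional expectation of BASIC given the node set of the window, so its second moment is no larger [5, Lemma A.4].

**The estimator $F_{\rm walk}$.** Let $\Pi_g$ be the product of the degrees in a copy $g$. A window that receives weight from $g$ has $d_1d_k\ge\Pi_g^{2/k}$. On such a window, $F_{\rm walk}\le2m\,\Pi_g^{(k-2)/k}$. Since $\sum_g\Pi_g\le(2m)^k$, Hölder's inequality gives
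$$\mathbb EF_{\rm walk}^2\le2m\sum_g\Pi_g^{(k-2)/k}\le C^{2/k}(2m)^{k-1}\le(2\Lambda)^{k-1}C^2.$$

**The estimator $F_{\max}$ for $k=3$.** A contributing node $w$ is a neighbor of $v_1$ with $d_w\ge d_1$. There are at most $\min\{d_1,2m/d_1\}\le\sqrt{2m}$ such nodes. So $F_{\max}\le(2m)^{3/2}$, and
$$\mathbb EF_{\max}^2\le(2m)^{3/2}C\le(2\Lambda)^{3/2}C^2.$$

**The estimator $F_{\max}$ for $k\ge4$.** The product of all scores on the cycle $(X,w)$ is $(Dd_1d_{k-1}d_w)^4$. If $w$ has maximum score, then $(d_1d_w^2d_{k-1})^k\ge(Dd_1d_{k-1}d_w)^4$. Equivalently,
$$d_w\ge\theta:=\big(D^4/(d_1d_{k-1})^{k-4}\big)^{1/(2k-4)}.$$
At most $2m/\theta$ nodes satisfy this. With $Z=D^2d_1d_{k-1}$, we obtain
$$F\le(2m)^2D/\theta=(2m)^2Z^{(k-4)/(2k-4)}.\tag{3}$$
Also $\mathbb EZ=\frac1{2m}\sum_X\prod_{i<k}d_i\le(2m)^{k-2}$. Write $F^2=F^{4/k}F^{(2k-4)/k}$, bound the second factor by (3), and apply Hölder's inequality:
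$$\mathbb EF^2\le(2m)^{(4k-8)/k}(\mathbb EF)^{4/k}(\mathbb EZ)^{(k-4)/k}\le C^{4/k}(2m)^{k-2}\le(2\Lambda)^{k-2}C^2.$$

**IMPRS for cliques with $k\ge4$.** It suffices to prove (3). IMPRS is $F(X)=\sum_{w\in W(X)}1/\mathcal P(X,w)$, where $\mathcal P(X,w)$ is the total probability of the windows made of $k-1$ distinct nodes of the clique $X\cup\{w\}$.

Let $D'$ be the product of the $k-4$ smallest degrees in $X$. One of these windows has $w$ and those $k-4$ nodes as its inner nodes. Hence $1/\mathcal P(X,w)\le2m\,d_wD'$, and so $F\le(2m)^2D'$.

The number $Z$ is a product of $2k-4$ factors, in which each node of $X$ occurs at most twice. The product of its $2k-8$ smallest factors is therefore at least $D'^2$. It is also at most $Z^{(2k-8)/(2k-4)}$. This gives (3). □

### A.3 Proof of Lemma 6.1

We first record two facts that are used repeatedly.

**Free coordinates.** Suppose some coordinates of $x$ are prescribed and at least one is free. Then each parity has the same number of completions, and this number does not depend on the prescribed values.

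**Flips.** Let $\phi_{ij}$ add 1 to $x_j$ in role $i$ and to $x_i$ in role $j$. This automorphism of $\Gamma$ changes the parities in exactly these two roles. It extends to a tag-preserving isomorphism $G_i\to G_j$ that fixes every node outside roles $i$ and $j$. So we may compare $G_0$ with any $G_j$ in place of $G_1$. The nodes outside role $j$ are the same in $G_0$ and $G_j$, with the same degrees and the same adjacencies among themselves.

**Size.** The numbers of nodes and edges do not depend on the twist. In every instance, $s^2$ and $s_0^2$ are $O(m/\Lambda)$. For $A$ large, it follows that $\lfloor\delta m/s\rfloor\ge cs$ in Instance I and that $R\ge2$ in Instances III and IV. In Instance II, (1) gives $b\le s^2$ and $b=O(s^2/T)$. Before the leaves are added there are $O(\delta m+m/\Lambda)$ edges, with a constant independent of $\delta$. This is at most $m/2$.

**Relaxation time.** Let $\rho$ be the largest eigenvalue of $P$ with the row and column of $z$ removed. By interlacing, $\lambda_2\le\rho$. If the walk starts from a nonnegative left eigenvector for $\rho$, the hitting time of $z$ has mean $1/(1-\rho)$. So it suffices to bound the expected hitting time of $z$ from every node.

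In Instances I, III and IV, at least half of the edges at each core or ballast node lead into spokes. From any node, the walk therefore reaches $z$ within $2L$ steps with probability at least $4^{-L}$. The hitting time is at most $2L4^L\le A\le T$.

In Instance II, a step inside the core lands on a uniformly random index, and core degrees are at most $(c+1)s$. From any core node, the walk thus enters a spoke within two steps with probability at least $b/((c+1)s^2)$. The hitting time is at most $(2L+2)4^L(c+1)s^2/b$, which is at most $T$ for small $\delta$.

**Number of copies.** Since $H$ has minimum degree at least two, a copy containing an inner spoke node would contain the whole spoke. This is impossible because $L>k$. Hence every copy lies in the ballast or in the core.

The ballast has between $s_0^k$ and $(ks_0)^k$ copies. A copy in the core meets at most $\alpha$ layers, so the core has $O((R+1)^\alpha s^k)$ copies. This is $O(t)$ in each instance.

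**Difference of the counts.** Group the $k$-sets of the core by the roles they meet. Sets that miss a role $j$ contribute equally in $G_0$ and $G_j$. For sets with one node of each role, fix the $k$ tags and let $x^i$ be the vector of the node of role $i$.

Suppose first that roles $i$ and $j$ are private and lie in different layers. Adding 1 to $x^j_i$ maps the sets with these tags in $G_0$ bijectively to those in $G_j$, and it preserves adjacencies. These sets contribute equally.

Otherwise, let $u\in\mathbb F_2^k$ indicate the private roles. The pair $\{i,j\}$ is a non-edge exactly when $x^i_j+x^j_i=1$. Summing over pairs shows that the number of non-edges has parity $|\omega|+|u|$.

Changing two coordinates of one vector toggles two pairs that share a node. Such changes generate all even sets of pairs. So the affine map from $(x^1,\dots,x^k)$ to the set of non-edges reaches every set of the right parity equally often. These tags therefore give $\kappa$ copies if the number of non-edges of $H$ has parity $|\omega|+|u|$, and none otherwise. Here $\kappa\ge1$ depends only on $H$.

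There are $s^k$ choices of tags for $u=0$, and $Rs^k$ for each $u\ne0$. Consequently
$$|C(G_0)-C(G_1)|=\kappa s^k\Big|1+R\sum_{u\ne0}(-1)^{|u|}\Big|=\kappa s^k|1-R|.\qquad\square$$

### A.4 Indistinguishability of the Views

**LEMMA A.1.** *A window that avoids two roles $j$ and $j'$ has the same special view in $G_0$ and $G_j$.*

PROOF. Only nodes of role $j$ could be counted differently. A spoke node of role $j$ can be adjacent to the window only at $z_j$, and $z_j$ has equally many such neighbors in both graphs. For a core node of role $j$, the tag determines the degree. Given the tag, the bit vector does not depend on $x_{j'}$. This coordinate is free, so the counts agree. □

Call a window *shared* if all its nodes are shared core nodes.

**LEMMA A.2.** *Let $\ell=k-1$. Each general view is taken by equally many non-shared windows in $G_0$ and in $G_1$. If all core nodes have the same degree, the same holds for special views.*

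PROOF. Group the windows by the roles they meet. Lemma A.1 handles those that avoid two roles. Any other window consists of $k-1$ core nodes of distinct roles, because adjacent nodes of different roles lie in the core. Let $j$ be the missing role. Fix the tags of the window, write $x^i$ for its vectors, and compare $G_0$ with $G_j$.

The contribution of spoke nodes to the view depends only on the tags. So does that of core nodes of role $i\ne j$, since their coordinate $x_j$ is free. The same holds for private nodes of role $j$ in a layer $r$, if the window has a private node outside layer $r$: the coordinate pointing to that node is free. The window has at least one private node, so two cases remain.

*Case 1: all private nodes of the window lie in one layer $r$.* The nodes not yet counted are those of role $j$ that are shared or lie in layer $r$. In either graph they comprise $s$ nodes for every vector $x$, adjacent to the window as in $\Gamma$. So the view depends only on the tags and on the adjacencies within the window.

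*Case 2: roles $i$ and $i'$ are private and lie in different layers.* The nodes not yet counted are the shared nodes of role $j$. A bit vector occurs $s$ times among them if its number of zeros has parity $\omega_j+\sum_{q\ne j}x^q_j$, and it does not occur otherwise. Add 1 to both $x^i_j$ and $x^i_{i'}$. This bijection of windows preserves the tags and the adjacencies within the window, and it offsets the change in $\omega_j$.

Core nodes and spoke nodes were counted separately, which gives the statement about special views. □

Call an instance *$p$-close* if $G_0$ has a set of *bad* windows, of stationary probability at most $p$, with the following property. Walks on $G_0$ and $G_1$ can be coupled to have equal views before the first bad window in $G_0$. The walks start at $z$, or from a common window made of $z$ and leaves.

**LEMMA A.3.** *For special views, Instance I is $O(\Lambda^{2-k})$-close and Instance II is $O(1/(T\Lambda))$-close. For $k=3$ and $\ell=2$, Instance III is $O(\Lambda^{-3})$-close for general views, and Instance IV is $O(\Lambda^{-3/2})$-close for special views.*

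PROOF. *Instance I.* Call a window bad if it meets at least $k-1$ roles. A window containing $z_i$ meets only role $i$, since $L>\ell$. So a bad window changes role only along core edges, and at least $k-2$ of its steps are core edges. Each step is a core edge with conditional probability at most $cs/\lfloor\delta m/s\rfloor=O(1/\Lambda)$. This gives the bound on $p$.

A *$j$-frame* is a role-preserving isomorphism $G_j\to G_1$ that fixes the nodes without a role. We apply it to the nodes of $G_0$ outside role $j$. We maintain the following invariant: for some $j$, the last $\ell$ nodes of the first walk avoid role $j$, and some $j$-frame $\psi$ maps them to those of the second walk. (If fewer than $\ell$ nodes have been visited, we use all of them.) The invariant holds at the start.

If the current window is not bad, it avoids a second role $j'$. The two views then agree by Lemma A.1. Moreover, $\psi'=\psi\circ\phi_{j'j}$ is a $j'$-frame that agrees with $\psi$ on the window. Map the neighbors of the current node by $\psi'$ if they have role $j$, and by $\psi$ otherwise. This is a bijection onto the neighbors of the second walk's current node. We use it to couple the next step. The invariant then holds with $\psi$ or with $\psi'$.

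*Instance II.* Call a window bad if its last step enters the core from a spoke. Such windows have probability $O(b/m)=O(1/(T\Lambda))$. Outside their cores the two graphs are isomorphic, by a map that matches spokes whose core ends have equal tags. A window outside the core is adjacent to at most one core node, so this map preserves special views. We let the walks move together until they enter the core.

*Instances III and IV with $k=3$ and $\ell=2$.* Call the shared windows bad. Their probability is $O(s^2/m)$, which is $O(\Lambda^{-3})$ in Instance III and $O(\Lambda^{-3/2})$ in Instance IV.

The number of neighbors of a core node that have a given tag depends only on the two tags. So we can keep the walks at core nodes with equal tags, at equal positions on spokes whose core ends have equal tags, or at the same node without a role. A core edge with a private end has equal views in the two walks, by Case 1 of Lemma A.2. The ends of a spoke edge have no common neighbor, and their neighbors' degrees agree in the two walks. All other edges have identical surroundings in the two graphs. □

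### A.5 Proofs of Theorems 6.2, 6.3 and 6.4

For $i\in\{0,1\}$, write $C_i=C(G_i)$, and put $\Delta=|C_0-C_1|$. Given a consistent $F$, write $\sigma_i=\sigma(F,G_i)$. The same function $F$ is used on both graphs, since they have equal numbers of nodes and edges. By Lemma 6.1, $C_i=O(t)$. Also $\Delta=\Omega(t)$ in Instances I, II and IV, and in Instance III when $k=3$.

**Variance in Instances I and II.** Call a window *idle* if it alternates between $z$ and distinct leaves and ends at $z$. Idleness can be read from the view. Idle windows have the same probability $1/\bar\tau$ in both graphs, and $\bar\tau=O(1)$ because there are at least $m/2$ leaves.

Consider the chain of windows modulo permutations of the leaves. The idle windows form a single state of this finite irreducible chain. Start there, let $\tau_i$ be the return time, and let $S_i$ be the sum of $F$ over the windows $1,\dots,\tau_i$. The regenerative formulas for Markov chains [13, Chapter 17] state that
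$$\mathbb E\tau_i=\bar\tau,\qquad\mathbb E(S_i-C_i\tau_i)=0,\qquad\mathbb E(S_i-C_i\tau_i)^2=\sigma_i^2\bar\tau.$$
They also show that the expected number of bad windows in this excursion is at most $p\bar\tau$.

Couple the walks by Lemma A.3. Let $\mathcal E$ be the event that the excursion in $G_0$ has no bad window. Then $\Pr(\mathcal E^c)\le p\bar\tau\le1/2$, and on $\mathcal E$ we have $(S_0,\tau_0)=(S_1,\tau_1)$. By Cauchy–Schwarz,
$$\big|\mathbb E[S_i-C_i\tau_i;\mathcal E]\big|=\big|\mathbb E[S_i-C_i\tau_i;\mathcal E^c]\big|\le\sigma_i\bar\tau\sqrt p.$$
Subtracting the two expectations on $\mathcal E$ gives
$$\Delta/2\le\Delta\,\mathbb E[\tau_0;\mathcal E]\le(\sigma_0+\sigma_1)\bar\tau\sqrt p.$$
Hence $\max_i\sigma_i^2/C_i^2=\Omega(1/p)$. Instances I and II now give the first statement of Theorem 6.2.

**Variance in Instances III and IV.** Here $\ell=k-1$. Let $p$ be the probability of the shared windows, which is the same in both graphs. Let $X^-$ and $X^+$ be the first and last $\ell-1$ nodes of $X$.

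On $G_i$, solve Poisson's equation for the chain of walks with $\ell-1$ nodes. This gives a function $\chi$ such that
$$M(X)=F(X)-C_i+\chi(X^+)-\chi(X^-)$$
satisfies $\mathbb E[M\mid X^-]=0$. The values of $M$ along the walk are martingale differences, and the terms in $\chi$ telescope. So $\sigma_i^2=\mathbb EM^2$.

The shared nodes have equal degrees and induce a regular graph. Given that $X$ is shared, $X^-$ and $X^+$ therefore have the same law. It follows that
$$\big|\mathbb E[F-C_i;\,X\text{ not shared}]\big|=\big|\mathbb E[F-C_i;\,X\text{ shared}]\big|=\big|\mathbb E[M;\,X\text{ shared}]\big|\le\sigma_i\sqrt p.$$
By Lemma A.2, and since a view determines $\pi(X)$, the quantity $\mathbb E[F;\,X\text{ not shared}]$ is the same in both graphs. Subtracting gives
$$(1-p)\,\Delta\le(\sigma_0+\sigma_1)\sqrt p.\tag{4}$$

In Instance IV, (4) applies to special views. There $p=O(\Lambda^{-3/2})$ and $\Delta=\Omega(t)$, which completes Theorem 6.2.

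In Instance III, a step from a shared node reaches a shared node with probability $1/(2R+2)$. So $p\le(2R)^{2-k}$. By (4) and Lemma 6.1,
$$\sigma_0+\sigma_1=\Omega\big(Rs^k\cdot R^{(k-2)/2}\big)=\Omega\big((Rs^2)^{k/2}\big)=\Omega(m^{k/2}).$$
Therefore $\max_i\sigma_i^2/C_i^2=\Omega(m^k/t^2)=\Omega(\Lambda^k)$, which is Theorem 6.3.

**Arbitrary procedures.** In every case of Lemma A.3 we have $\Delta=\Omega(t)$. So the intervals $(1\pm\epsilon)C_0$ and $(1\pm\epsilon)C_1$ are disjoint for a small constant $\epsilon$.

Start both walks at $z$, for which $\pi(z)\ge1/4$. This is the stationary walk conditioned on an event of probability at least $1/4$. A bad window thus occurs among the first $n$ with probability at most $4np$. The laws of the two view sequences are then within total variation distance $4np$.

A procedure that succeeds on both graphs with probability $2/3$ forces this distance to be at least $1/3$. Hence $n\ge1/(12p)$, and Lemma A.3 gives Theorem 6.4. □
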